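\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{notn}{Notation}
\newtheorem{problem}{Problem}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oo}{\mathcal{O}}
\DeclareMathOperator{\sgn}{sgn}

\title{Sign patterns and VC dimension in $p$-adic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Many generalisation bounds for models with real parameters rest on Warren's
theorem, which counts the sign patterns of a system of polynomials by counting
connected components. That method is unavailable over the $p$-adic numbers, where
the sign of a number is its class modulo $n$-th powers. We prove that $N\ge m$
polynomials of degree at most $d$ in $m$ $p$-adic variables nevertheless have at
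most $(CdN/m)^{12m}$ sign patterns, with $C$ depending only on $p$ and $n$. A
second bound, $(C_\varepsilon m^5(dN)^{1+\varepsilon})^m$, has Warren's exponent
up to $\varepsilon$ in both $d$ and $N$.

As a corollary, a $p$-adic classifier with $m$ parameters that applies $s$ tests of
degree $d$ has VC dimension $O(m\log(2ds))$. This is optimal, and it matches the
real bound of Goldberg and Jerrum. We give applications to $p$-adic programs and
neural networks. The proofs are built on the ultrametric exchange step that Baker,
McCallum and Pattinson used for $p$-adic linear regression.
\end{abstract}
\keywords{machine learning, $p$-adic geometry, sign patterns, VC dimension}
\maketitle

\section{Introduction}

A model that fits its training data can be trusted only if it was chosen from a
class that is not too rich. The standard measure of richness is the
Vapnik--Chervonenkis (VC) dimension: the largest number of examples that the class
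can label in every possible way.

For real parameters there is a general method of estimating it. By Warren's theorem
\cite{warren}, $N\ge m$ polynomials of degree at most $d$ in $m$ variables have at
most $(8edN/m)^m$ sign patterns. Goldberg and Jerrum \cite{gj} deduced that a
classifier with $m$ parameters, which labels an example by testing the signs of $s$
such polynomials, has VC dimension at most $2m\log_2(8eds)$. The logarithm is what
makes this useful, since a short computation can produce polynomials of exponential
degree.

Models with $p$-adic parameters are now being developed for hierarchical data
\cite{bmp,martins,salazar}. What can such a model ask about a number that it has
computed?

\begin{description}
\item[Vanishing] Is the number zero?
\item[Size] Is it $p$-adically smaller than some other number?
\item[Sign] What are its leading digits? Is it a square, or an $n$-th power?
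\end{description}

The third kind of question subsumes the other two, and by Macintyre's theorem
\cite{macintyre} it generates every first-order definable subset of $\Q_p^m$. Are
there counterparts of the theorems of Warren and of Goldberg and Jerrum for these
signs? We show that there are, and we determine the largest possible VC dimension
up to a constant factor.

\subsection{Structure of the paper}

We first define $p$-adic signs and state the problem. We then prove the main
theorem, and follow it with a variant that has an almost optimal exponent. The
bound on VC dimension comes next, with two applications. We finish with the
questions that we could not answer.

Karpinski and Macintyre \cite{km97} bounded the VC dimension of many real models
polynomially in the number of parameters, and in \cite{km00} they asked about
$p$-adic counterparts of their estimates. The form of their question recorded in
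\cite[Section 1]{adhms} concerns the exponent of $N$ when $m$ and $d$ are fixed.
Aschenbrenner, Dolich, Haskell, Macpherson and Starchenko \cite{adhms} showed that
this exponent is at most $2m-1$, and Basu and Patel \cite{bp} obtained the exponent
$m$ for comparisons of size alone. Both estimates carry a factor that depends on
$m$ and $d$ in an unspecified way, and it is this factor that governs the VC
dimension. Explicit bounds are known for two special cases: zero patterns
\cite{rbg}, and residues of integral points modulo $p^k$ \cite{oesterle}. For
general $p$-adic signs we know of no earlier bound on the VC dimension that is
polynomial in $m$ and $\log d$.

Our starting point is the proof by Baker, McCallum and Pattinson \cite{bmp} that an
optimal $p$-adic regression hyperplane interpolates data points. They follow a
linear dependence for the shortest step that makes a term vanish, and observe that
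no other term grows. We use the same step to discard redundant rows and columns from
a matrix of monomials. Counting patterns by the dimension of a space of products is
the method of R\'onyai, Babai and Ganapathy \cite{rbg}. Rescaling a matrix into
balanced position before using its rank is an idea familiar from Forster's work on
real sign rank \cite{forster}.

\section{A brief overview of $p$-adic signs}

Let $K$ be a field with a discrete valuation $v$, absolute value $|\cdot|$,
valuation ring $\Oo$ and uniformiser $\pi$, where $v(\pi)=1$. We assume that the
residue field has a finite number $q$ of elements. The main examples are $\Q_p$, its
finite extensions, and $\Q$ with the $p$-adic valuation.

Fix an even integer $n\ge2$ and an integer $k\ge1$. The \emph{sign} of $y\ne0$ is
\[
\sgn(y)=\bigl(v(y)\bmod n,\ \ y\pi^{-v(y)}\bmod\pi^k\bigr)
\in\Z/n\Z\times(\Oo/\pi^k\Oo)^\times ,
\]
and $0$ has a sign of its own. Thus the sign records the first $k$ significant
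digits of $y$ and their position modulo $n$. It is a homomorphism on $K^\times$.
Throughout the paper we write
\[
c=nq^k .
\]
There are at most $c$ signs, including that of zero.

Signs answer all the questions of the introduction. We have $v(y)\le v(z)$ exactly
when $y^2+\pi z^2$ is zero or has even valuation. If $K$ is a finite extension of
$\Q_p$ and $k>2v(n)$, then by Hensel's lemma $\sgn(y)$ determines the class of $y$
modulo $n$-th powers.

Digits can be recognised by Lagrange interpolation.

\begin{lemma}\label{digits}
For each $\alpha\in\Oo/\pi^k\Oo$ there is a polynomial $P_\alpha\in K[X]$ of degree
less than $c$ with the following properties.
\begin{enumerate}
\item If $z\in\Oo$ then $P_\alpha(z)\in\Oo$, and $P_\alpha(z)$ is a unit exactly
when $z\equiv\alpha\pmod{\pi^k}$.
\item If $z\notin\Oo$ then $v(P_\alpha(z))\ge c^2v(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify each residue class with a representative in $\Oo$, and put
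\[
P_\alpha(X)=\prod_{\beta\ne\alpha}\frac{X-\beta}{\alpha-\beta}.
\]
If $z\equiv\gamma\pmod{\pi^k}$, then
$\prod_{\beta\ne\gamma}|z-\beta|=\prod_{\beta\ne\gamma}|\gamma-\beta|$. By
translation in $\Oo/\pi^k\Oo$, this number does not depend on $\gamma$. Hence
$|P_\alpha(z)|=1$ if $\gamma=\alpha$, and $|P_\alpha(z)|=|z-\gamma|/|z-\alpha|<1$
otherwise. If $v(z)\le-1$, each of the $q^k-1$ factors has valuation at least
$v(z)-(k-1)\ge kv(z)$, and $kq^k\le c^2$.
\end{proof}

\section{Counting $p$-adic sign patterns}

A \emph{sign pattern} of $f_1,\dots,f_N\in K[X_1,\dots,X_m]$ is a vector
$(\sgn f_1(x),\dots,\sgn f_N(x))$ with $x\in K^m$.

\begin{problem}\label{problem}
For fixed $K$, $n$ and $k$, do $N\ge m$ polynomials of degree at most $d$ always
have at most $(2dN/m)^{O(m)}$ sign patterns, as real polynomials do?
\end{problem}

\subsection{Signs do not settle down}

A real polynomial in one variable changes sign finitely often. Likewise, as $x$
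runs through $1,\pi,\pi^2,\dots$, the truth value of a comparison
$|f(x)|\le|g(x)|$ is eventually constant. In contrast, $\sgn(x)$ changes at every
step. Bounds for comparisons of size therefore do not apply to signs.

\subsection{Reduction modulo $\pi^k$ is not enough}

If the valuations of the $f_j(x)$ were the same at every point, we could rescale the
$f_j$ to be units and separate their digits with Lemma \ref{digits}. However, there
are infinitely many valuation vectors to consider. We shall instead find large sets
of points on which many \emph{ratios of products} of the $f_j$ have constant
valuation.

\subsection{Zeros can be removed}\label{zeros}

Choose one point for each sign pattern, and call the resulting finite set $S$.
Choose $\eta\ne0$ with $v(\eta)\ge k+v(f_j(x))$ whenever $x\in S$ and $f_j(x)\ne0$.
Replace each $f_j$ by the two polynomials $f_j+\eta$ and $f_j+\pi\eta$. If
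$f_j(x)\ne0$, both have the sign of $f_j(x)$ at $x$. If $f_j(x)=0$, they take
non-zero values with different signs. After doubling $N$ we may therefore assume
that $S$ is \emph{separated}: no $f_j$ vanishes at a point of $S$, and distinct
points of $S$ have distinct sign patterns.

\begin{notn}
For $x$ in a separated set $S$ and $a\in\Z^N$, put
\[
w(x)=\bigl(v(f_1(x)),\dots,v(f_N(x))\bigr),\qquad
f^a(x)=\prod_{j=1}^N f_j(x)^{a_j},
\]
so that $v(f^a(x))=a\cdot w(x)$. Let $h(t)$ be the dimension of the space of
functions on $S$ spanned by the $f^a$ with $a\in\{0,\dots,t\}^N$.
\end{notn}

The only property of polynomials that we shall need is
\begin{equation}\label{hilbert}
h(t)\le\binom{tdN+m}{m}.
\end{equation}

\section{Sign Pattern Theorem}

In this section we answer Problem \ref{problem} affirmatively.

\begin{thm}\label{main}
Let $N\ge m\ge1$ and $d\ge1$. Any $N$ polynomials of degree at most $d$ in $m$
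variables over $K$ have at most
\[
(cd)^{5m}\left(\frac{12N}{m}\right)^{12m}
\]
sign patterns.
\end{thm}

The proof needs three lemmas.

\subsection{The exchange step}

The \emph{unit set} of a function with values in $\Oo$ is the set of arguments at
which its value is a unit.

\begin{lemma}\label{exchange}
Let $g_1,\dots,g_\ell$ be functions from a set to $\Oo$ that span a $K$-vector space
of dimension at most $r$. Then the union of their unit sets is the union of at most
$r$ of those sets.
\end{lemma}

\begin{proof}
If $\ell>r$, there is a non-trivial relation $\sum_i\beta_ig_i=0$. Choose $i$ with
$|\beta_i|$ largest. Then $g_i=-\sum_{j\ne i}(\beta_j/\beta_i)g_j$, so the strong
triangle inequality gives $|g_i|\le\max_{j\ne i}|g_j|$ at every argument. Deleting
$g_i$ does not change the union, and we repeat.
\end{proof}

This is the pivot of \cite[Theorem 1]{bmp}, applied to coefficients in place of
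residuals. Starting from $(1,\dots,1)$ and moving in the direction $\beta$, the step
$-1/\beta_i$ is the shortest that annihilates a coordinate. In this dual form the
step also underlies the non-archimedean Carath\'eodory theorem
\cite[Proposition 2.8 and Corollary 2.9]{cm}.

\subsection{Balancing the monomials}

Let $S$ be a non-empty separated set, let $t\ge2$ be an integer, and put
$Q=\{0,\dots,t-1\}^N$. Given weights $\varphi:S\to\Z$, define for $a\in Q$ and
$x\in S$
\begin{align*}
\psi(a)&=\min_{y\in S}\bigl(a\cdot w(y)+\varphi(y)\bigr),\\
E(a,x)&=\pi^{\varphi(x)-\psi(a)}f^a(x),\\
\sigma(a,x)&=v(E(a,x))=a\cdot w(x)+\varphi(x)-\psi(a).
\end{align*}
The matrix $E$ has entries in $\Oo$ and rank at most $h(t)$. Let
\[
A_x=\{a\in Q:\sigma(a,x)=0\}
\]
be the unit set of its column $x$. Subtracting $\sigma(a,x)=0$ from $\sigma(a,y)$
gives
\begin{equation}\label{affine}
\sigma(a,y)=a\cdot\bigl(w(y)-w(x)\bigr)+\varphi(y)-\varphi(x)
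\qquad(a\in A_x,\ y\in S).
\end{equation}
So on $A_x$ the non-negative function $\sigma(\cdot,y)$ agrees with an affine
function. Call $x$ \emph{heavy} if $|A_x|\ge t^N/(2h(t))$.

\begin{lemma}\label{balance}
The weights can be chosen so that at least half of the points of $S$ are heavy.
\end{lemma}

\begin{proof}
We take an optimal dual solution of a transportation problem. Put
\[
\Psi(\varphi)=\frac1{|S|}\sum_{x\in S}\varphi(x)-\frac1{t^N}\sum_{a\in Q}\psi(a).
\]
Since $\psi(a)$ is at most the average over $x$ of $a\cdot w(x)+\varphi(x)$, the
function $\Psi$ is bounded below. Its values are integer multiples of $1/(|S|t^N)$,
so it has a minimiser $\varphi$.

Let $S'\subseteq S$, and lower $\varphi$ by $1$ on $S'$. Then $\psi(a)$ falls by $1$
if $a\in\bigcup_{x\in S'}A_x$. Otherwise it is unchanged, because
$\sigma(a,x)\ge1$ for all $x\in S'$. As $\Psi$ cannot decrease,
\[
\frac{|S'|}{|S|}\le\frac1{t^N}\Bigl|\bigcup_{x\in S'}A_x\Bigr| .
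\]
Now let $S'$ consist of the points that are not heavy. By Lemma \ref{exchange},
applied to the corresponding columns of $E$, the union is a union of at most $h(t)$
of its members. It therefore has at most $t^N/2$ elements, and $|S'|\le|S|/2$.
\end{proof}

\subsection{Sets on which many ratios have constant valuation}

\begin{lemma}\label{rectangle}
Let $F\subseteq S$ and $A\subseteq Q$ be non-empty. Suppose that for all
$a,a'\in A$ the number $(a-a')\cdot w(y)$ is independent of $y\in F$. Then
\[
|F|\le\left(\frac{(t+c)^N}{|A|}\right)^2h(c).
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be the group of all $b\in\Z^N$ for which $b\cdot w$ is constant on
$F$. Let $R$ be the number of cosets of $\Lambda$ that meet $B=\{0,\dots,c-1\}^N$,
and choose representatives $b_1,\dots,b_R\in B$. The set $A$ lies in one coset of
$\Lambda$, so the translates $A+b_i$ are disjoint. They lie in
$\{0,\dots,t+c-1\}^N$, whence
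\[
R\le(t+c)^N/|A| .
\]

We first count valuations modulo $n$. Fix $y_0\in F$. Each $y\in F$ gives a
homomorphism
\[
\Z^N/(\Lambda+n\Z^N)\longrightarrow\Z/n\Z,\qquad
b\longmapsto b\cdot\bigl(w(y)-w(y_0)\bigr),
\]
which determines $w(y)$ modulo $n$. The group on the left has at most $R$ elements,
since $c\ge n$. It therefore has at most $R$ homomorphisms to a cyclic group, and
$w\bmod n$ takes at most $R$ values on $F$.

Next we count digits. Let $u_j=\pi^{-w_j}f_j$ be the unit part of $f_j$, regarded as
a function on $F$, and put $u=(u_1,\dots,u_N)$. If $b\in B$ lies in the coset of
$b_i$, then $u^b=\pi^{-b\cdot w}f^b$ is a constant multiple of
$\pi^{-b_i\cdot w}f^b$. Hence the $u^b$ with $b\in B$ span a space of dimension at
most $R\,h(c)$.

For each value $(\alpha_1,\dots,\alpha_N)$ of $u\bmod\pi^k$ on $F$, this space
contains $\prod_jP_{\alpha_j}(u_j)$. Evaluate these functions at one point of $F$
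for each value. By Lemma \ref{digits} the resulting square matrix has entries in
$\Oo$, and modulo $\pi$ it is diagonal and invertible. So the functions are linearly
independent, and $u\bmod\pi^k$ takes at most $R\,h(c)$ values.

A point of $S$ is determined by $w\bmod n$ together with $u\bmod\pi^k$. Thus
$|F|\le R^2h(c)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Write $N_0$ for the original number of polynomials, and put
$\lambda=\lceil2N_0/m\rceil$, so that $2\le\lambda\le3N_0/m$. By Section \ref{zeros},
and by adding copies of the constant $1$, it suffices to bound the size of a set $S$
separated by $N=\lambda m$ polynomials of degree at most $d$. Put
\[
t=c\lambda,\qquad H=h(t),\qquad\gamma=(2H)^{1/\lambda}(\lambda+1)^m,
\]
and choose weights by Lemma \ref{balance}. We begin with the following claim.

\begin{quote}
For every heavy $x$ there are $a_0,\dots,a_\lambda\in A_x$ such that the unit set
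$F_x$ of the function $G_x=\prod_{l=0}^{\lambda}E(a_l,\cdot)$ has at most
$(2H\gamma e^m)^2h(c)$ elements.
\end{quote}

Write $A=A_x$, and let $iA$ be the set of sums of $i$ elements of $A$, with
repetition allowed. Since $x$ is heavy,
\[
\prod_{i=1}^{\lambda}\frac{|(i+1)A|}{|iA|}=\frac{|(\lambda+1)A|}{|A|}
\le\frac{((\lambda+1)t)^N}{t^N/(2H)}=\gamma^\lambda .
\]
So $|(i+1)A|\le\gamma|iA|$ for some $1\le i\le\lambda$. The addition map
$A\times iA\to(i+1)A$ then has a fibre with at least $|A|/\gamma$ elements. In other
words, there is $b\in(i+1)A$ for which
\[
A'=\{a\in A:b-a\in iA\}\qquad\text{satisfies}\qquad|A'|\ge\frac{t^N}{2H\gamma}.
\]
Write $b=a_0+\dots+a_i$ with all $a_l\in A$, and put $a_l=a_0$ for
$i<l\le\lambda$.

Let $y\in F_x$, so that $\sigma(a_l,y)=0$ for every $l$. By Equation
(\ref{affine}), the sum of $\sigma(\cdot,y)$ over $i+1$ elements of $A$ depends only
on the sum of those elements. It is therefore zero for every representation of $b$
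as a sum of $i+1$ elements of $A$. Its terms are non-negative, and each $a\in A'$
occurs in some such representation. Hence $\sigma(a,y)=0$ for all $a\in A'$, and
\[
(a-a')\cdot w(y)=\psi(a)-\psi(a')\qquad(a,a'\in A',\ y\in F_x).
\]
Lemma \ref{rectangle} now applies to $F_x$ and $A'$. Since
$(1+c/t)^N=(1+1/\lambda)^{\lambda m}\le e^m$, the claim follows.

Each $G_x$ is a constant multiple of
$\pi^{(\lambda+1)\varphi}f^{a_0+\dots+a_\lambda}$. So the functions $G_x$ span a
space of dimension at most $h((\lambda+1)t)$. Their unit sets cover the heavy
points, because $x\in F_x$. By a second use of Lemma \ref{exchange}, at most
$h((\lambda+1)t)$ of these sets suffice. As $\lambda\ge2$, we have
$\gamma^2\le2H(\lambda+1)^{2m}$, and so
\[
|S|\le2\,h((\lambda+1)t)\,(2H\gamma e^m)^2\,h(c)
\le16\,h((\lambda+1)t)\,H^3\,\bigl(e(\lambda+1)\bigr)^{2m}h(c).
\]

It remains to substitute. Equation (\ref{hilbert}) gives
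$h(t')\le(e(t'd\lambda+1))^m\le(6t'd\lambda)^m$ for every $t'\ge1$. Using also
$\lambda+1\le3\lambda/2$, we obtain
\[
|S|\le16\,(9cd\lambda^3)^m(6cd\lambda^2)^{3m}(17\lambda^2)^m(6cd\lambda)^m
\le(cd)^{5m}(4\lambda)^{12m},
\]
because $16\cdot9\cdot6^3\cdot17\cdot6<4^{12}$. Finally, $4\lambda\le12N_0/m$. \qed

\begin{remark}
Neither completeness nor characteristic zero was used. The theorem holds equally
over $\mathbb{F}_q((X))$, and over any global field with a fixed non-archimedean
place.
\end{remark}

\section{A sharper exponent}

When $dN$ is large compared with $m$, the exponent in Theorem \ref{main} can be
brought arbitrarily close to Warren's.

\begin{thm}\label{sharp}
For $0<\varepsilon\le1$ there is a constant $C$, depending only on $c$ and
$\varepsilon$, such that any $N\ge m$ polynomials of degree at most $d$ in $m$
variables over $K$ have at most $\bigl(Cm^5(dN)^{1+\varepsilon}\bigr)^m$ sign
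patterns.
\end{thm}

\begin{proof}
The main step is to show that a set $S$ separated by $N$ polynomials satisfies
\begin{equation}\label{types}
|S|\le2\,(2h(t))^{\log c/\log t}\,h(6c^2N^3t)\qquad\text{for every integer }t\ge2.
\end{equation}

Choose weights by Lemma \ref{balance}. For each set $A$ that occurs as $A_x$ with $x$
heavy, make the following choices once and for all. Let $a_0,\dots,a_J\in A$ be an
affine basis of the real affine span of $A$. Some $J$ coordinates are injective on
this span, so $|A|\le t^J$, and therefore
\begin{equation}\label{corank}
t^{N-J}\le2h(t).
\end{equation}
Let $\Lambda$ be the lattice of integer points in the real span of the $a_l-a_0$.
It has a basis of the form
\[
b_i=\sum_{l=1}^{i}\theta_{il}(a_l-a_0),\qquad0\le\theta_{il}\le1
\qquad(1\le i\le J).
\]
Indeed, among the integer points in the span of the first $i$ differences, take one
whose $i$-th coefficient is positive and least, and reduce its other coefficients
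modulo $1$.

Put $\kappa_i=\sum_l\theta_{il}(\psi(a_l)-\psi(a_0))$. This is an integer, because
it equals $b_i\cdot w(x)$ when $A_x=A$. The function $z_i=\pi^{-\kappa_i}f^{b_i}$
satisfies
\begin{equation}\label{zbound}
v(z_i(y))=\sum_l\theta_{il}\bigl(\sigma(a_l,y)-\sigma(a_0,y)\bigr)
\ge-N\sigma(a_0,y)\qquad(y\in S).
\end{equation}
In particular $z_i(x)$ is a unit when $A_x=A$. Define the \emph{type} of a heavy
point $x$ to consist of $A_x$ and the residues $\alpha_i=z_i(x)\bmod\pi^k$.

We first bound the number of points of one type. The sign pattern of $x$ is
equivalent to the homomorphism $b\mapsto\sgn f^b(x)$ on $\Z^N$, and the type
determines its values on $b_1,\dots,b_J$. These vectors extend to a basis of $\Z^N$,
since $\Z^N/\Lambda$ is torsion-free. By (\ref{corank}), each type therefore has at
most $c^{N-J}\le(2h(t))^{\log c/\log t}$ points.

Next we bound the number of types. Put $a_l=a_0$ for $J<l\le N$, put $T=2c^2N^2$,
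and define
\[
G_x=\Bigl(\prod_{l=0}^{N}E(a_l,\cdot)\Bigr)^{T}\prod_{i=1}^{J}P_{\alpha_i}(z_i).
\]
By Lemma \ref{digits} and Equation (\ref{zbound}),
\[
v(G_x(y))\ge T\sum_{l=0}^N\sigma(a_l,y)-c^2N^2\sigma(a_0,y).
\]
The right-hand side is non-negative, and it is positive unless every $\sigma(a_l,y)$
vanishes. If they all vanish, then $A_x\subseteq A_y$ by Equation (\ref{affine}). If
$A_x=A_y$, then $G_x(y)$ is a unit exactly when $x$ and $y$ have the same type.

Choose one point of each type, and order these points by $|A_x|$. Modulo $\pi$ the
matrix $(G_x(y))$ is triangular with non-zero diagonal, so the chosen $G_x$ are
linearly independent. Each is $\pi^{T(N+1)\varphi}$ times a linear combination of
functions $f^a$. Since the entries of $b_i$ have absolute value at most $Nt$, the
exponents that occur satisfy
\[
-cN^2t\le a_j\le T(N+1)t+cN^2t .
\]
This interval has length at most $6c^2N^3t$. Multiplying by a fixed monomial, we see
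that there are at most $h(6c^2N^3t)$ types. This proves (\ref{types}).

To deduce the theorem we reduce the number of polynomials. Let $M\ge2$ be the number
of sign patterns of the original system. By Section \ref{zeros}, some $2N$
polynomials of degree at most $d$ separate a set $S$ of $M$ points. The product of a
uniformly random subset of them has degree at most $\Delta=2dN$. It has the same
sign at two given points of $S$ with probability at most $1/2$, as we see by
deciding last whether to include a polynomial that distinguishes them. By the union
bound, some $N'=\lceil2\log_2M\rceil$ such products separate $S$.

Theorem \ref{main} gives $N'\le C_1m\log\Delta$, where $C_1$ depends only on $c$. For
the new system we have $h(t')\le(2t'N'\Delta)^m$ for all $t'\ge1$. Applying
(\ref{types}) to it with $t=\lceil c^{2/\varepsilon}\rceil$ yields
\[
M\le2\bigl(2(2tN'\Delta)^m\bigr)^{\varepsilon/2}\bigl(12c^2N'^4t\Delta\bigr)^m
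\le\bigl(C_2N'^5\Delta^{1+\varepsilon/2}\bigr)^m,
\]
where $C_2$ depends only on $c$ and $\varepsilon$. The theorem follows because
$\log^5\Delta=O_\varepsilon(\Delta^{\varepsilon/2})$.
\end{proof}

\begin{remark}\label{lower}
Zero patterns alone show that these bounds are close to the truth. Let
$b=1+\lfloor\log_2d\rfloor$, and choose distinct $\xi_I\in K$ for the subsets
$I\subseteq\{1,\dots,b\}$. The $b$ polynomials $\prod_{I\ni j}(X-\xi_I)$ have degree
$2^{b-1}\le d$, and exactly those with $j\in I$ vanish at $\xi_I$. Using $g$ such
blocks, with disjoint sets of roots, in each of $m$ variables gives $N=mgb$
polynomials with at least
\[
\bigl(g(2^b-1)\bigr)^m\ge\left(\frac{dN}{mb}\right)^m
\]
sign patterns.
\end{remark}

\section{Implications of the Sign Pattern Theorem for Machine Learning}

Consider a family of binary classifiers indexed by a parameter $\theta\in K^m$. Say
that it has \emph{format} $(m,d,s)$ if, for each example, there are $s$ polynomials
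in $\theta$ of degree at most $d$ whose signs determine the label. The polynomials
and the decision rule may depend on the example in any way.

\begin{corollary}\label{vc}
The largest VC dimension $V$ of a family of format $(m,d,s)$ satisfies
\[
m\bigl(1+\lfloor\log_2(ds)\rfloor\bigr)\le V\le24\,m\log_2(256\,cds).
\]
For fixed $K$, $n$ and $k$ it is therefore $\Theta(m\log(2ds))$.
\end{corollary}

\begin{proof}
The upper bound is deduced as in \cite{gj}. Suppose that $\rho m$ examples receive
all possible labellings, where $\rho\ge1$. The labellings are determined by the signs
of $s\rho m$ polynomials, so Theorem \ref{main} gives
$2^\rho\le(cd)^5(12s\rho)^{12}$. We have $12\log_2\rho\le\rho/2+45$ and
$12\log_212\le44$. Hence
\[
\rho\le10\log_2(cd)+24\log_2s+178\le24\log_2(256\,cds).
\]

For the lower bound, take one block from Remark \ref{lower} in each variable, with
$ds$ in place of $d$. Give each polynomial its own example, labelled positive when
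that polynomial vanishes at $\theta$. All labellings occur. Each polynomial is a
product of $s$ factors of degree at most $d$, so the format is $(m,d,s)$.
\end{proof}

\section{Applications}

\subsection{Classifiers computed by programs}

Suppose that a label is computed from $\theta\in K^m$ in at most $\tau$ steps. A step
either performs one of the four field operations or branches on the sign of an
available value. The available values are the parameters, earlier results, and
constants that may depend on the example. We assume that no run divides by zero. The
next statement is the $p$-adic form of the bound for real programs in \cite{gj}.

\begin{corollary}
Such a family has VC dimension $O(m\tau\log c)$, with an absolute implied constant.
\end{corollary}

\begin{proof}
Fix an example. Its tree of possible runs has at most $c^\tau$ branching nodes. The
value tested at a node is a quotient of two polynomials in $\theta$ of degree at most
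$2^\tau$, and the denominator is non-zero whenever the node is reached. The signs of
these numerators and denominators determine the run. So the format is
$(m,2^\tau,2c^\tau)$, and Corollary \ref{vc} applies.
\end{proof}

\subsection{Neural networks}

Consider a feed-forward network over $K$ with $W$ weights, including biases, and $U$
units in $L$ layers. Each unit forms a weighted sum $y$ of network inputs and outputs
of earlier layers, plus a bias. Its \emph{state} consists of $\sgn(y)$ and the truth
value of $|y|\le1$. It outputs $\alpha y+\beta$, where $\alpha$ and $\beta$ are
constants determined by the state. The state of the last unit determines the label.
This covers units that indicate membership of $\Oo$, units that truncate values
outside $\Oo$ to zero, and units that extract leading digits.

\begin{corollary}
Such a network has VC dimension $O(WL\log(cU))$, with an absolute implied constant.
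\end{corollary}

\begin{proof}
We use the layer-by-layer argument of Bartlett, Maiorov and Meir \cite{bmm}. Suppose
that $V=\rho WL$ examples receive all possible labellings, where $\rho\ge1$. Fix the
states of all units in the first $i-1$ layers on all the examples. On the set of
weights that produce these states, each sum $y$ in layer $i$ is a polynomial of
degree at most $i$. The states in layer $i$ are determined by the signs of the
polynomials $y$ and $1+\pi y^2$. There are at most $2VU$ of these, of degree at most
$2L$.

By Theorem \ref{main}, each layer multiplies the number of possible lists of states
by at most $(2cL)^{5W}(24VU/W)^{12W}$. Therefore
$2^\rho\le(2cL)^5(24\rho LU)^{12}$. Since $L\le U$, this forces
$\rho=O(\log(cU))$.
\end{proof}

\section{Open problems}

We have not obtained Warren's bound in its exact form. Is the number of sign patterns
at most $(CdN/m)^m$, with $C$ depending only on $c$? Theorem \ref{main} loses a
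constant factor in the exponent, and Theorem \ref{sharp} loses a factor
$m^{O(m)}(dN)^{\varepsilon m}$.

Our classifiers are quantifier-free. If the rule for a label may use $\ell$
existentially quantified variables over $\Q_p$, is the VC dimension polynomial in
$m$, $\ell$ and $\log(2ds)$?

The proofs start from a set that already contains a point for each sign pattern. For
polynomials with integer coefficients, can the patterns be listed in time
$(2dN)^{O(m)}$ times a polynomial in the input length?

\section{Conclusion}

The capacity of a $p$-adic model is controlled by the same quantity as that of a real
one: the number of parameters times the logarithm of the degree and number of its
tests. Over the reals this is usually proved by topology. Over the $p$-adic numbers it
follows from a dimension count together with the ultrametric exchange step, which
removes a linearly dependent term without any loss in absolute value.

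\end{document}
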